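# A CRITERION FOR LINEAR CONVERGENCE OF THE GENERALIZED ADMM UP TO RELAXATION FACTOR TWO ON PIECEWISE LINEAR-QUADRATIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On convex problems with piecewise linear subdifferentials, the generalized alternating direction method of multipliers (GADMM) converges linearly for relaxation factors $\alpha\in(0,2)$, but the known rate bound tends to one as $\alpha\to2$. We determine exactly when this loss occurs. Assuming that a KKT point exists, we give two conditions on subspaces attached to the solution set. Each governs one primal-dual pair of sequences, the primal variables being measured through the constraint matrices. If a condition holds, its pair converges with error at most $C\exp(-c\sum_{j<k}\alpha_j)$ for arbitrary factors $\alpha_j\in(0,2]$ with divergent sum. The constants depend on the problem, the penalty and a bound on the starting point, but not on the factors. If the condition fails, each sequence of the pair can fail to converge at $\alpha=2$, and its worst-case rate for constant $\alpha$ is no better than $|1-\alpha|$. In particular, the sparse iterate of the undamped Peaceman–Rachford method converges linearly on every LASSO problem.

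**Key words.** generalized alternating direction method of multipliers, Peaceman–Rachford splitting, global linear convergence, piecewise linear multifunction

**AMS subject classifications.** 90C25, 65K10

## 1. Introduction

We study the problem
$$\min\ f_1(x_1)+f_2(x_2)\quad\text{s.t.}\quad A_1x_1+A_2x_2=b,\tag{1}$$
where $A_1\in\mathbb R^{\ell\times n}$, $A_2\in\mathbb R^{\ell\times m}$, $b\in\mathbb R^\ell$, and $f_1,f_2$ are proper closed convex functions. Polyhedral constraints on the blocks are included in $f_1,f_2$ as indicator functions.

With a penalty $\beta>0$, relaxation factors $\alpha_k$, and the notation $r^k=A_1x_1^{k+1}+A_2x_2^k-b$, the GADMM of Eckstein and Bertsekas [1] is
$$x_1^{k+1}\in\operatorname{argmin}\{f_1(x_1)-\langle\lambda^k,A_1x_1\rangle+\tfrac\beta2\|A_1x_1+A_2x_2^k-b\|^2\},\tag{2}$$
$$x_2^{k+1}\in\operatorname{argmin}\{f_2(x_2)-\langle\lambda^k,A_2x_2\rangle+\tfrac\beta2\|\alpha_kr^k+A_2(x_2-x_2^k)\|^2\},\tag{3}$$
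$$\lambda^{k+1}=\lambda^k-\beta\big(\alpha_kr^k+A_2(x_2^{k+1}-x_2^k)\big).\tag{4}$$
The choice $\alpha_k\equiv1$ gives the classical ADMM, and $\alpha_k\equiv2$ gives the Peaceman–Rachford method [2]. The scheme produces two primal and two dual sequences:
$$y^k=A_2x_2^k,\qquad \bar y^k=b-A_1x_1^{k+1},\qquad \lambda^k,\qquad \bar\lambda^k=\lambda^k-\beta r^k.\tag{5}$$

Yang and Han [3] obtained a global linear rate for ADMM when $\partial f_1$ and $\partial f_2$ are piecewise linear multifunctions. Peng and Zhang [4, Theorem 5.1] extended it to constant $\alpha\in(0,2)$, for $A_1,A_2$ of full column rank. Their contraction factor is $1/(1+\varepsilon^2)$, with $\varepsilon^2$ of order $2-\alpha$ near $\alpha=2$, although their LASSO experiments favor large $\alpha$.

Later work weakened the assumptions on the data. Han, Sun and Zhang [5] used calmness of the KKT mapping, and Yuan, Zeng and Zhang [6] treated structured nonpolyhedral objectives. Peña, Vera and Zuluaga [7] and van Treek et al. [8] used error bounds for the underlying averaged operator. Ding, Lu and Yang [9] obtained local rates for strictly complementary conic programs. For GADMM, the decrease that one combines with such error bounds carries the factor $\alpha(2-\alpha)$, so this approach gives nothing at $\alpha=2$.

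At $\alpha=2$ the method may indeed fail, which motivated the damped variant of He et al. [10]. Uniform convexity gives convergence of one primal sequence; see, for example, [11]. The linear rates at this endpoint that we know of require strong convexity together with smoothness [2, 12, 13, 14], or concern special models: squared distances to linearly regular sets [13] and, locally, regularized basis pursuit [15]. They do not cover LASSO with a rank-deficient matrix.

This leads to the following question. For which problems in the class of [4] can the factor $2-\alpha$ be removed from the rate? We answer it for each sequence in (5), assuming only piecewise linear subdifferentials and the existence of a KKT point. The answer uses two subspace inclusions, (C1) and (C2), which do not involve $\beta$.

* Under (C1), the pair $(y^k,\bar\lambda^k)$ converges linearly for every $\alpha\in(0,2]$, with error at most $Ce^{-c\alpha k}$. The constants are independent of $\alpha$ and uniform over bounded sets of starting points. Under (C2), the same is true of $(\bar y^k,\lambda^k)$. Variable factors are also allowed (Theorem 5.1).
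* If a condition fails, the factor $2-\alpha$ cannot be removed for either sequence of its pair (Theorem 5.2).
* One of the conditions holds whenever one function is strictly convex, or one function is differentiable and its matrix has full row rank (Corollary 6.1).

The difficulty is that the full iteration may oscillate forever at $\alpha=2$ while one pair converges. Lowering $\alpha$ slightly moves this oscillation across the pieces of the problem by amounts that can be much larger than the current error. A continuity argument in $\alpha$ therefore does not suffice.

Section 2 gives the fixed-point formulation and the two conditions. Section 3 proves a uniform estimate for relaxed iterations of piecewise affine maps, which is our main new tool. Section 4 describes the limiting motion at $\alpha=2$. Section 5 contains the main theorems, section 6 applies them, and section 7 concludes.

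## 2. Preliminaries

### 2.1. Notation and assumptions

Norms are Euclidean unless marked otherwise, and $\mathbb B$ is the closed unit ball. We write $P_K$ for the projection onto a closed convex set $K$, $\operatorname{ri}K$ for its relative interior, and $\operatorname{Fix}S$ for the fixed-point set of a map $S$. A multifunction is *piecewise linear* if its graph is a finite union of polyhedra. A single-valued map on $\mathbb R^\ell$ with such a graph is affine on each of finitely many polyhedra covering $\mathbb R^\ell$, and we call it *piecewise affine*.

The following assumptions stand throughout. Both follow from the hypotheses of [4, Theorem 5.1].

**Assumption 1.** The subdifferentials $\partial f_1,\partial f_2$ are piecewise linear. Equivalently, $f_1,f_2$ are piecewise linear-quadratic [16, Proposition 12.30].

**Assumption 2.** The KKT system $A_i^\top\lambda\in\partial f_i(x_i)$ $(i=1,2)$, $A_1x_1+A_2x_2=b$ has a solution.

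We use Robinson's error bound in the following form.

**Lemma 2.1** [17]. *If $S$ is piecewise affine and has a fixed point, then for every bounded set $B$ there is $\eta\ge1$ such that $\operatorname{dist}(z,\operatorname{Fix}S)\le\eta\|z-Sz\|$ for all $z\in B$.*

Robinson's result gives this when $\|z-Sz\|$ is below a fixed threshold. On the rest of $B$ it holds after enlarging $\eta$.

### 2.2. Fixed-point formulation

This subsection records the standard reduction of [1] in the form we need. Put
$$G_1=\{(b-A_1x_1,\lambda):A_1^\top\lambda\in\partial f_1(x_1)\},\qquad G_2=\{(A_2x_2,\lambda):A_2^\top\lambda\in\partial f_2(x_2)\}.$$
Both sets are finite unions of polyhedra.

**Lemma 2.2.** *Let $i\in\{1,2\}$.*

(i) *If $(y,\lambda),(y',\lambda')\in G_i$, then $(-1)^i\langle y-y',\lambda-\lambda'\rangle\ge0$. If equality holds, then $(y,\lambda'),(y',\lambda)\in G_i$.*

(ii) *The sections of $G_i$ at fixed $y$ and at fixed $\lambda$ are convex.*

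(iii) *For every $z$ there is exactly one $(y,\lambda)\in G_i$ with $\beta y+(-1)^i\lambda=z$.*

*Proof.* For $\xi\in\partial f_i(x)$ and $\xi'\in\partial f_i(x')$,
$$\langle x-x',\xi-\xi'\rangle=[f_i(x)+f_i^*(\xi')-\langle x,\xi'\rangle]+[f_i(x')+f_i^*(\xi)-\langle x',\xi\rangle].$$
The brackets are nonnegative, and they vanish exactly when $\xi'\in\partial f_i(x)$ and $\xi\in\partial f_i(x')$. This proves (i).

The same identity shows that a nonempty section at fixed $y$ equals $\{\lambda:A_i^\top\lambda\in\partial f_i(x)\}$, where $x$ represents any one of its points. A section at fixed $\lambda$ is an affine image of $\partial f_i^*(A_i^\top\lambda)$. This proves (ii).

Uniqueness in (iii) follows from (i). For existence, minimize $f_i(x)+\frac1{2\beta}\|\beta y-z\|^2$, where $y=b-A_1x$ if $i=1$ and $y=A_2x$ if $i=2$. By Assumption 2, $f_i$ is bounded below by an affine function of $A_ix$, so the objective is bounded below. The Frank–Wolfe theorem, applied to each piece, gives a minimizer. Its optimality condition is the assertion. ∎

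By (i) and (ii), the image $G_1\cap G_2$ of the KKT set is a product $Y^*\times\Lambda^*$ of closed convex sets.

For $z\in\mathbb R^\ell$, define $(y(z),\lambda(z))\in G_2$, $(\bar y(z),\bar\lambda(z))\in G_1$ and $Nz$ by
$$\beta y+\lambda=z,\qquad \beta\bar y-\bar\lambda=\beta y-\lambda,\qquad Nz=\beta\bar y+\bar\lambda.\tag{6}$$
All these maps are piecewise affine. If $\Delta$ denotes the difference of values at two points, then
$$\begin{aligned}\|\Delta z\|^2-\|\Delta(\beta y-\lambda)\|^2&=4\beta\langle\Delta y,\Delta\lambda\rangle\ge0,\\ \|\Delta(\beta y-\lambda)\|^2-\|\Delta Nz\|^2&=-4\beta\langle\Delta\bar y,\Delta\bar\lambda\rangle\ge0.\end{aligned}\tag{7}$$
Hence $N$ and $\beta y-\lambda$ are nonexpansive. So are $\beta y$, $\lambda$, $\beta\bar y$ and $\bar\lambda$, each being half a sum or difference of two nonexpansive maps. Moreover,
$$z-Nz=2\beta(y-\bar y)=2(\lambda-\bar\lambda),\tag{8}$$
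and therefore $Z^*:=\operatorname{Fix}N=\beta Y^*+\Lambda^*$.

Set $z^k=\beta y^k+\lambda^k$. Up to constants, (2) and (3) are the minimizations in the proof of Lemma 2.2(iii), with right-hand sides $\beta y^k-\lambda^k$ and $z^k-\alpha_k\beta r^k$. Thus they are solvable, and the sequences (5) do not depend on the minimizers chosen. For $k\ge1$, the vectors (5) are the values of the four maps at $z^k$, and
$$z^{k+1}=(1-\theta_k)z^k+\theta_kNz^k,\qquad\theta_k=\alpha_k/2.\tag{9}$$
The same holds for $k=0$ if $(y^0,\lambda^0)\in G_2$. In any case, $z^1$ stays bounded when $(y^0,\lambda^0)$ and $\alpha_0$ do.

### 2.3. The two conditions

For a convex set $K$ and $u\in K$, let
$$\operatorname{lin}(K,u)=\{h:u\pm th\in K\text{ for some }t>0\}.$$
This is a subspace, and $u+h\in K$ for all sufficiently small $h$ in it. If $K'\subseteq K$ is convex, $u\in\operatorname{ri}K'$ and $u'\in K'$, then
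$$u'-u\in\operatorname{lin}(K,u),\qquad\operatorname{lin}(K,u')\subseteq\operatorname{lin}(K,u).\tag{10}$$
Indeed, $u$ is a convex combination of $u'$ and another point of $K'$, with both weights positive.

Fix $y^*\in\operatorname{ri}Y^*$ and $\lambda^*\in\operatorname{ri}\Lambda^*$, and put $z^*=\beta y^*+\lambda^*$. Define
$$Y_i=\{y:(y,\lambda^*)\in G_i\},\qquad\Lambda_i=\{\lambda:(y^*,\lambda)\in G_i\},$$
$$H_i=\operatorname{lin}(Y_i,y^*),\qquad V_i=\operatorname{lin}(\Lambda_i,\lambda^*).$$
Roughly, $H_i$ contains the directions along which block $i$ is flat, and $V_i$ those across which it has a kink. We have $Y^*=Y_1\cap Y_2$ and $\Lambda^*=\Lambda_1\cap\Lambda_2$, so (10) gives
$$Y^*-y^*\subseteq H_1\cap H_2,\qquad\Lambda^*-\lambda^*\subseteq V_1\cap V_2.\tag{11}$$
Apply Lemma 2.2(i) to $(y^*\pm h,\lambda^*)$ and $(y^*,\lambda^*+e)$. It shows that $H_i\perp V_i$ and that
$$(y^*+h,\lambda^*+e)\in G_i\quad\text{for all small }h\in H_i,\ e\in V_i.\tag{12}$$

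Let $Q_i=P_{H_i}-P_{V_i}$. Let $W$ be the largest subspace of $(H_1\oplus V_1)\cap(H_2\oplus V_2)$ that is invariant under both $Q_1$ and $Q_2$. It is found in at most $\ell$ steps by starting from this intersection and repeatedly replacing a subspace $U$ by $\{w\in U:Q_1w,Q_2w\in U\}$.

On $W$, each $Q_i$ is an orthogonal involution, $W=(W\cap H_i)\oplus(W\cap V_i)$, and $Q:=Q_1Q_2$ is orthogonal. Our conditions are
$$W\cap H_2\subseteq H_1,\quad\text{equivalently}\quad W\cap V_1\subseteq V_2,\tag{C1}$$
$$W\cap H_1\subseteq H_2,\quad\text{equivalently}\quad W\cap V_2\subseteq V_1.\tag{C2}$$
The equivalences follow by taking orthogonal complements in $W$. We attach to each sequence a pair of subspaces $(X,X')$, so that its condition reads $W\cap X\subseteq X'$.

| Sequence | $X$ | $X'$ | Condition |
|---|---|---|---|
| $y^k$ | $H_2$ | $H_1$ | (C1) |
| $\bar\lambda^k$ | $V_1$ | $V_2$ | (C1) |
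| $\bar y^k$ | $H_1$ | $H_2$ | (C2) |
| $\lambda^k$ | $V_2$ | $V_1$ | (C2) |

## 3. Relaxed iterations of piecewise affine maps

In this section, $N$ is any nonexpansive piecewise affine map on $\mathbb R^\ell$. Fix hyperplanes $\langle a_i,z\rangle=\tau_i$, with $\|a_i\|=1$ and $i=1,\dots,J$, that include all those used to describe its pieces. Two points at which the numbers $\langle a_i,\cdot\rangle-\tau_i$ have the same signs lie in a common piece.

For $p\in\mathbb R^\ell$ and $d>0$, put
$$N_{p,d}(w)=\frac{N(p+dw)-N(p)}d,\qquad\chi_d(p)=\Big(P_{[-3,3]}\frac{\langle a_i,p\rangle-\tau_i}d\Big)_{i=1}^J.$$
The map $N_{p,d}$ is nonexpansive and sends $\mathbb B$ into itself. The first lemma shows that it is controlled by the bounded vector $\chi_d(p)$, at every scale.

**Lemma 3.1.** *There is $L\ge1$ such that, for all $p,q$, all $d>0$ and all $w\in\mathbb B$,*
$$\|N_{p,d}(w)-N_{q,d}(w)\|\le L\|\chi_d(p)-\chi_d(q)\|_\infty.$$

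*Proof.* Choose $\kappa\ge1$ such that $\|u\|\le\kappa\max_{i\in\mathcal J}|\langle a_i,u\rangle|$ for every nonempty index set $\mathcal J$ and every $u\in\operatorname{span}\{a_i:i\in\mathcal J\}$. We take $L=4(1+\kappa)$. This depends only on the normals, so after rescaling we may assume $d=1$.

Let $\epsilon=\|\chi_1(p)-\chi_1(q)\|_\infty$. The left-hand side is at most $2$, so we may assume $(1+\kappa)\epsilon<1/2$. Let $\mathcal J=\{i:|\langle a_i,p\rangle-\tau_i|\le2\}$. For $i\in\mathcal J$, no truncation occurs at $p$ or $q$, and thus $|\langle a_i,p-q\rangle|\le\epsilon$.

Add to $q$ the projection of $p-q$ onto $\operatorname{span}\{a_i:i\in\mathcal J\}$, and call the result $q'$. Then $\|q'-q\|\le\kappa\epsilon$, and $\langle a_i,q'\rangle=\langle a_i,p\rangle$ for $i\in\mathcal J$. For $i\notin\mathcal J$, the points $p$ and $q'$ lie on the same side of the $i$th hyperplane, at distance greater than $2-(1+\kappa)\epsilon>1$.

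Consequently, $p+w$ and $q'+w$ lie in a common piece for every $w\in\mathbb B$. The continuous function $w\mapsto N(p+w)-N(q'+w)$ therefore takes finitely many values on $\mathbb B$, so it is constant. Hence $N_{p,1}=N_{q',1}$ on $\mathbb B$. Finally, $\|N_{q',1}(w)-N_{q,1}(w)\|\le2\|q'-q\|\le L\epsilon$. ∎

**Lemma 3.2.** *Let $S$ be nonexpansive and piecewise affine, and suppose that every orbit of $S$ converges. For every bounded set $B$ and every $\epsilon>0$, there is an integer $s\ge1$ such that*
$$\|S^{s+1}z-S^sz\|\le\epsilon\operatorname{dist}(z,\operatorname{Fix}S)\qquad(z\in B).$$

*Proof.* Suppose not. Step lengths do not increase along an orbit, so there are $z_j\in B$ with $d_j=\operatorname{dist}(z_j,\operatorname{Fix}S)>0$ and
$$\|S^{s+1}z_j-S^sz_j\|>\epsilon d_j\qquad(0\le s\le j).\tag{13}$$
Passing to a subsequence, let $z_j\to\hat z$. Letting first $j\to\infty$ and then $s\to\infty$ shows that $\hat z\in\operatorname{Fix}S$. Translate so that $\hat z=0$.

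On a small ball about $0$, $S$ agrees with a positively homogeneous, nonexpansive, piecewise affine map $S_0$. This ball is invariant. By scaling, every orbit of $S_0$ converges.

Let $p_j=P_{\operatorname{Fix}S}z_j$, $q_j=p_j/d_j$ and $w_j=(z_j-p_j)/d_j$. For large $j$ we have $q_j\in\operatorname{Fix}S_0$, and (13) becomes
$$\|S_0^{s+1}(q_j+w_j)-S_0^s(q_j+w_j)\|>\epsilon\qquad(0\le s\le j).$$

Form $\chi_1$ with the hyperplanes of $S_0$. The set $\chi_1(\operatorname{Fix}S_0)$ is bounded and is a finite union of polyhedra, so it is compact. Along a subsequence, $w_j\to w\in\mathbb B$ and $\chi_1(q_j)\to\chi_1(q)$ for some $q\in\operatorname{Fix}S_0$.

By Lemma 3.1, the maps $S_0(q_j+\cdot)-q_j$ converge uniformly on $\mathbb B$ to $S_0(q+\cdot)-q$. All of them are nonexpansive self-maps of $\mathbb B$, so each fixed iterate converges as well. Hence every step of the $S_0$-orbit of $q+w$ has length at least $\epsilon$. This contradicts the convergence of that orbit. ∎

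Part (i) of the next theorem is the usual consequence of an error bound; compare [7, 8]. Part (ii) is the estimate that remains effective at $\theta_k=1$.

**Theorem 3.1.** *Let $N$ be nonexpansive and piecewise affine, let $z^*\in\operatorname{Fix}N$, and let $\rho>0$. There are $C,c>0$ such that every sequence*
$$z^{k+1}=(1-\theta_k)z^k+\theta_kNz^k,\qquad\theta_k\in(0,1],\qquad\|z^0-z^*\|\le\rho,$$
*has the following properties.*

(i) $\operatorname{dist}(z^k,\operatorname{Fix}N)\le C\exp\big(-c\sum_{j<k}\theta_j(1-\theta_j)\big)$.

(ii) *If every orbit of $N^2$ converges, then* $\operatorname{dist}(z^k,\operatorname{Fix}N^2)\le C\exp\big(-c\sum_{j<k}\theta_j\big)$.

*Proof.* Write $T_\theta=(1-\theta)I+\theta N$. The ball $B=z^*+\rho\mathbb B$ is invariant under every $T_\theta$ with $\theta\in[0,1]$. Let $\eta$ be a constant from Lemma 2.1 that is valid on $B$ for both $N$ and $N^2$. For $p\in\operatorname{Fix}N$,
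$$\|T_\theta z-p\|^2=(1-\theta)\|z-p\|^2+\theta\|Nz-p\|^2-\theta(1-\theta)\|z-Nz\|^2.\tag{14}$$
Taking $p$ nearest to $z^k$ and iterating gives
$$\operatorname{dist}(z^k,\operatorname{Fix}N)\le\rho\exp\Big(-\frac1{2\eta^2}\sum_{j<k}\theta_j(1-\theta_j)\Big).\tag{15}$$
This proves (i). We prove (ii) in four steps.

*Step 1: motion on $\mathcal P=\operatorname{Fix}N^2$.* The set $\mathcal P$ is closed and convex. The map $N$ is a nonexpansive involution of $\mathcal P$, hence an isometry, hence affine on $\mathcal P$. For $p\in\mathcal P$, put $o=(p+Np)/2$ and $\delta=p-o$. Then
$$T_\theta(o+t\delta)=o+(1-2\theta)t\delta\qquad(|t|\le1).\tag{16}$$
In particular, $\mathcal P$ is invariant under $T_\theta$, so $d_k=\operatorname{dist}(z^k,\mathcal P)$ is nonincreasing.

Take $s$ from Lemma 3.2 for $S=N^2$, the ball $B$ and $\epsilon=1/(6\eta)$. Choose an integer $K$ so large that $\mu:=12J/K$ satisfies $(4s+2)L\mu\le1/(6\eta)$. Put $M=2sK+1$ and $\gamma=1/(48\eta)$. We claim that
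$$\sum_{j=k}^{k'-1}\theta_j\ge M\quad\text{and}\quad\sum_{j=k}^{k'-1}\theta_j(1-\theta_j)\le\gamma\quad\Longrightarrow\quad d_{k'}\le\tfrac12d_k.\tag{17}$$

*Step 2: a comparison orbit.* Assume the hypotheses of (17), with $d=d_k>0$. Abbreviate $N_{p,d}$ to $N_p$. Let $p^k=P_{\mathcal P}z^k$ and $p^{j+1}=T_{\theta_j}p^j$, and define $o,\delta$ from $p^k$ as above. The vectors $w^j=(z^j-p^j)/d$ lie in $\mathbb B$ and satisfy
$$w^{j+1}=(1-\theta_j)w^j+\theta_jN_{p^j}(w^j).$$

Call $j\in[k,k')$ *long* if $\theta_j\ge1/2$, and *short* otherwise. The numbers $\xi_j=\min\{\theta_j,1-\theta_j\}$ have sum at most $2\gamma<1$. Hence there are at least $M$ long indices, and we denote the first $M$ by $j_0<\dots<j_{2sK}$.

For long $j$ we have $\|w^{j+1}-N_{p^j}(w^j)\|\le2\xi_j$, and for short $j$ we have $\|w^{j+1}-w^j\|\le2\xi_j$. Writing $u_i=w^{j_i}$ and $q_i=p^{j_i}$, we obtain
$$\sum_{i=0}^{2sK-1}\|u_{i+1}-N_{q_i}(u_i)\|\le4\gamma.\tag{18}$$
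By (16), $q_i=o+(-1)^it_i\delta$ with $1\ge t_0\ge t_1\ge\dots\ge0$.

*Step 3: a block on which the local maps barely change.* Each of the $2J$ coordinates of
$$\Psi(t)=\big(\chi_d(o+t\delta),\chi_d(o-t\delta)\big)$$
is monotone in $t$ and takes values in $[-3,3]$. Their total variation is therefore at most $12J$. Among the $K$ blocks $[0,2s],[2s,4s],\dots$, there is one, say $[i,i+2s]$ with $i$ even, such that
$$\|\Psi(t_l)-\Psi(t_i)\|_\infty\le\mu\qquad(i\le l\le i+2s).\tag{19}$$

Put $N_+=N_{q_i}$, $N_-=N_{Nq_i}$ and $\widetilde S=N_-\circ N_+$. Then $N^2(q_i+dw)=q_i+d\widetilde S(w)$. By (19) and Lemma 3.1, for $l$ in the block, $N_{q_l}$ differs on $\mathbb B$ by at most $L\mu$ from $N_+$ if $l$ is even, and from $N_-$ if $l$ is odd. Nonexpansiveness and (18) now give
$$\|u_{i+2s}-\widetilde S^su_i\|\le2sL\mu+4\gamma.\tag{20}$$
Lemma 3.2, applied at $z^{j_i}=q_i+du_i\in B$, gives
$$\|\widetilde S^{s+1}u_i-\widetilde S^su_i\|\le\epsilon\,d_{j_i}/d\le\epsilon.\tag{21}$$

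Let $q'=q_{i+2s}$, $u'=u_{i+2s}$ and $z'=q'+du'=z^{j_{i+2s}}$. By (19) and Lemma 3.1, $N_{Nq'}\circ N_{q'}$ differs from $\widetilde S$ by at most $2L\mu$ on $\mathbb B$. Together with (20) and (21), this yields
$$\frac{\|N^2z'-z'\|}d\le\|\widetilde Su'-u'\|+2L\mu\le\epsilon+(4s+2)L\mu+8\gamma\le\frac1{2\eta}.$$
Thus $d_{k'}\le\operatorname{dist}(z',\mathcal P)\le d/2$, which proves (17).

*Step 4: summation.* Divide the indices into consecutive windows, closing each one as soon as its sum of the $\theta_j$ reaches $M$. If $R$ windows are completed before time $k$, then $\sum_{j<k}\theta_j<(R+1)(M+1)$.

If at least half of these windows satisfy $\sum\theta_j(1-\theta_j)\le\gamma$, then (17) gives $d_k\le\rho\,2^{-R/2}$. Otherwise, $\operatorname{Fix}N\subseteq\mathcal P$ and (15) give $d_k\le\rho\,e^{-\gamma R/(4\eta^2)}$. In both cases (ii) follows. ∎

## 4. The limiting motion at relaxation factor two

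We return to the map $N$ of (6). Near $z^*$ it acts on $z^*+W$ as a product of two reflections. Related linear models are used for local rates in [15, 18], and the underlying geometry is that of two subspaces [19]. Here we need the further fact that this model describes every recurrent orbit, however far from $z^*$.

**Lemma 4.1.** *For all sufficiently small $w\in W$, the point $z=z^*+w$ satisfies*
$$\begin{gathered}\beta(y(z)-y^*)=P_{H_2}w,\qquad\lambda(z)-\lambda^*=P_{V_2}w,\\ \beta(\bar y(z)-y^*)=P_{H_1}Qw,\qquad\bar\lambda(z)-\lambda^*=P_{V_1}Qw,\qquad Nz-z^*=Qw.\end{gathered}\tag{22}$$

*Proof.* By (12), the proposed pairs belong to $G_2$ and $G_1$. They satisfy (6), because $Q_1Qw=Q_2w$. Lemma 2.2(iii) completes the proof. ∎

A point $z$ is *recurrent* if $N^{k_j}z\to z$ for some $k_j\to\infty$. Every cluster point $z$ of an orbit $z_k=N^kz_0$ is recurrent; this observation is classical, see [20]. Indeed, choose $z_{k_j}\to z$ with $k_{j+1}-k_j\to\infty$. Then
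$$\|N^{k_{j+1}-k_j}z-z\|\le\|z-z_{k_j}\|+\|z_{k_{j+1}}-z\|\to0.$$

**Theorem 4.1.** *If $z$ is recurrent, then $w=z-z^*$ belongs to $W$ and (22) holds.*

*Proof.* Let $z_k=N^kz$, and let $y_k,\lambda_k,\bar y_k,\bar\lambda_k$ be the values of the four maps at $z_k$. The numbers $\|z_k-z^*\|$ are nonincreasing, so recurrence makes them constant. Both inequalities in (7) are therefore equalities for the pair $z_k,z^*$. By Lemma 2.2(i),
$$y_k\in Y_2,\qquad\lambda_k\in\Lambda_2,\qquad\bar y_k\in Y_1,\qquad\bar\lambda_k\in\Lambda_1.$$

Let $K_2$ and $K_1$ be the convex hulls of $\{y_k\}$ and $\{\bar y_k\}$. Suppose that their relative interiors are disjoint. Proper separation [21, Theorem 11.3] then gives $a$ and $t$ with $\langle a,y_k\rangle\ge t\ge\langle a,\bar y_k\rangle$ for all $k$, at least one inequality being strict for some $k$. By (8), $\langle a,z_k\rangle$ is nonincreasing and decreases strictly at least once. This contradicts recurrence.

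Hence there is $\tilde y\in\operatorname{ri}K_1\cap\operatorname{ri}K_2$, and $\tilde y\in Y_1\cap Y_2=Y^*$. By (10), $y_k-\tilde y\in\operatorname{lin}(Y_2,\tilde y)\subseteq H_2$, and likewise $\bar y_k-\tilde y\in H_1$. With (11), this gives
$$y_k-y^*\in H_2,\qquad\bar y_k-y^*\in H_1.$$
The same argument, using the second equality in (8), gives $\lambda_k-\lambda^*\in V_2$ and $\bar\lambda_k-\lambda^*\in V_1$.

Put $w_k=z_k-z^*$ and
$$w_k'=\beta(y_k-y^*)-(\lambda_k-\lambda^*)=\beta(\bar y_k-y^*)-(\bar\lambda_k-\lambda^*).$$
The vectors $w_k,w_k'$ lie in $H_2\oplus V_2$ and are exchanged by $Q_2$. The vectors $w_k',w_{k+1}$ lie in $H_1\oplus V_1$ and are exchanged by $Q_1$. By recurrence, $w_0$ belongs to the span of $\{w_k:k\ge1\}$.

The span of all the $w_k$ and $w'_k$ is therefore contained in both $H_i\oplus V_i$ and is invariant under both $Q_i$. Hence it is contained in $W$. We have $w_1=Qw_0$, and the decompositions of $w_0$ and $w_1$ just obtained are (22). ∎

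**Corollary 4.1.** *Suppose that the condition attached to one of the four sequences holds, and let $\sigma(\cdot)$ be the corresponding map $y$, $\bar y$, $\lambda$ or $\bar\lambda$. Then every orbit of $N^2$ converges. Moreover, for $p\in\operatorname{Fix}N^2$ and $\theta\in[0,1]$, we have $\sigma(T_\theta p)=\sigma(p)$, and this value lies in $Y^*$ for a primal map and in $\Lambda^*$ for a dual map.*

*Proof.* Under (C1),
$$W=(W\cap H_2)\oplus(W\cap V_1)\oplus(W\cap H_1\cap V_2),$$
and $Q$ equals $I$, $I$ and $-I$ on the three summands. Under (C2), exchange the indices. In either case $Q^2=I$ on $W$.

If $z$ is recurrent, so is $Nz$, and Theorem 4.1 gives $N^2z=z$. Every orbit of $N^2$ is bounded, so it has a cluster point in $\operatorname{Fix}N^2$. Its distance to that point is nonincreasing, so it converges.

Since $Q$ is orthogonal on $W$ and fixes $W\cap X$ pointwise, we have $P_XQ=P_X$ on $W$. All points of $\operatorname{Fix}N^2$ are recurrent, and this set is invariant under $T_\theta$. Thus (22) gives $\sigma(T_\theta p)=\sigma(p)$. Finally, $T_{1/2}p\in\operatorname{Fix}N$ by (16), which proves the last assertion. ∎

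## 5. Global linear convergence of GADMM

Part (a) below is the rate of [4] without rank assumptions, and it is known in substance from [7, 8]. Parts (b) and (c) are the improvement.

**Theorem 5.1.** *Let Assumptions 1 and 2 hold, and fix $\beta>0$ and $\rho>0$. There are $C,c>0$ such that the following statements hold for all starting points with $\|(A_2x_2^0,\lambda^0)\|\le\rho$, all factors $\alpha_k\in(0,2]$, and all $k\ge1$.*

(a) *If $\sum_j\alpha_j(2-\alpha_j)=\infty$, then $(y^k,\lambda^k)$ and $(\bar y^k,\bar\lambda^k)$ converge to a common point of $Y^*\times\Lambda^*$, with errors at most*
$$C\exp\Big(-c\sum_{j<k}\alpha_j(2-\alpha_j)\Big).$$

(b) *If (C1) holds and $\sum_j\alpha_j=\infty$, then there is $(y^\infty,\lambda^\infty)\in Y^*\times\Lambda^*$ such that*
$$\|A_2x_2^k-y^\infty\|+\|\bar\lambda^k-\lambda^\infty\|\le C\exp\Big(-c\sum_{j<k}\alpha_j\Big).\tag{23}$$

(c) *If (C2) holds and $\sum_j\alpha_j=\infty$, then there is $(y^\infty,\lambda^\infty)\in Y^*\times\Lambda^*$ such that*
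$$\|b-A_1x_1^{k+1}-y^\infty\|+\|\lambda^k-\lambda^\infty\|\le C\exp\Big(-c\sum_{j<k}\alpha_j\Big).\tag{24}$$

*If the matrix in (23) or (24) has full column rank, then the corresponding block $x_i^k$ converges with a bound of the same form.*

*Proof.* We apply Theorem 3.1 to (9), starting from $z^1$, which lies in a fixed ball about $z^*$. Omitting $j=0$ from the sums changes only $C$.

For (a), let $p=P_{Z^*}z^k$. Then $\|z^j-p\|\le\operatorname{dist}(z^k,Z^*)$ for all $j\ge k$. By Theorem 3.1(i), $z^k$ converges to some $z^\infty\in Z^*$, and $\|z^k-z^\infty\|\le2\operatorname{dist}(z^k,Z^*)$. The four maps are Lipschitz, and $(y,\lambda)=(\bar y,\bar\lambda)$ on $Z^*$. This proves (a).

For (b) and (c), let $\sigma$ be one of the maps concerned. It is Lipschitz with constant $\kappa_0=\max\{1,1/\beta\}$. By Corollary 4.1 and Theorem 3.1(ii),
$$d_k:=\operatorname{dist}(z^k,\operatorname{Fix}N^2)\le C\exp\Big(-c\sum_{j<k}\alpha_j\Big)$$
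for suitable constants.

Fix $k\ge1$. Let $p^k$ be the projection of $z^k$ onto $\operatorname{Fix}N^2$, and let $p^{j+1}=T_{\theta_j}p^j$ for $j\ge k$. Corollary 4.1 gives $\sigma(p^j)=\sigma(p^k)$, and hence
$$\|\sigma(z^j)-\sigma(p^k)\|\le\kappa_0\|z^j-p^j\|\le\kappa_0d_k\qquad(j\ge k).$$
Thus $\sigma(z^k)$ is a Cauchy sequence and lies within $2\kappa_0d_k$ of its limit. The limit belongs to $Y^*$ or $\Lambda^*$, because these sets are closed and contain the values $\sigma(p^k)$. The last assertion follows by applying a left inverse of $A_i$. ∎

**Remark 5.1.** For constant $\alpha\in(0,2)$ and $k\ge1$, the one-step estimate of [4] is also recovered without rank assumptions. There, the distance of $v=(x_2,\lambda)$ to a KKT pair $v'$ is measured by
$$\|v-v'\|^2_{\mathcal T_\alpha}=\frac1{\alpha\beta}\|z-z'\|^2-2\langle y-y',\lambda-\lambda'\rangle.$$
For $k\geq1$ the inner product is nonnegative, so (7) and (14) give
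$$\|v^{k+1}-v'\|_{\mathcal T_\alpha}^2\le\|v^k-v'\|_{\mathcal T_\alpha}^2-\frac{2-\alpha}{4\beta}\|z^k-Nz^k\|^2.$$
By Lemma 2.1, the squared $\mathcal T_\alpha$-distance to the set of KKT pairs contracts by the factor $1-\alpha(2-\alpha)/(4\eta^2)$.

The conditions in Theorem 5.1 cannot be weakened for any problem in the class.

**Theorem 5.2.** *Let Assumptions 1 and 2 hold. Let $\sigma^k$ be one of the sequences (5), and let $\Sigma^*$ be $Y^*$ if it is primal and $\Lambda^*$ if it is dual. Suppose that its condition fails. Then there are starting points, with $(A_2x_2^0,\lambda^0)$ arbitrarily close to $(y^*,\lambda^*)$, each having the following property for some $c_0>0$. For every constant $\alpha\in(0,2]$,*
$$\operatorname{dist}(\sigma^k,\Sigma^*)\ge c_0|1-\alpha|^k\quad\text{for infinitely many }k.\tag{25}$$
*For $\alpha=2$, the sequence $\sigma^k$ does not converge.*

*Proof.* On $W$, the symmetric operator
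$$\Gamma=\tfrac12(Q+Q^{-1})=\tfrac12(Q_1Q_2+Q_2Q_1)$$
commutes with $Q_1$ and $Q_2$. It therefore preserves $W\cap X$. If $h\in W\cap X$ and $\Gamma h=h$, then $Qh=h$, so $Q_1h=Q_2h$ and $h\in X'$. Since the condition fails, there is a unit vector $h\in W\cap X$ with
$$\Gamma h=(\cos\omega)h,\qquad\omega\in(0,\pi].$$
The subspace $X\cap X'$ lies in $W$ and is fixed pointwise by $\Gamma$. Hence $h\perp X\cap X'$, and (11) shows that $\langle h,\cdot\rangle$ is constant on $\Sigma^*$.

Take a small $\epsilon>0$. Put $w^0=\epsilon h$ for the sequences $y^k,\lambda^k$, and $w^0=\epsilon Q^{-1}h$ for $\bar y^k,\bar\lambda^k$. Start GADMM with $(y^0,\lambda^0)\in G_2$ and $z^0=z^*+w^0$. By Lemma 4.1 and induction,
$$z^k-z^*=((1-\theta)I+\theta Q)^kw^0,\qquad\theta=\alpha/2,$$
because these vectors stay in $W\cap\epsilon\mathbb B$.

On $\operatorname{span}\{h,Qh\}$, the map $Q$ is a rotation through $\omega$, or is $-I$ if $\omega=\pi$. Write $\sigma^*$ for $y^*$ or $\lambda^*$, as appropriate. Then (22) gives
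$$\langle h,\sigma^k-\sigma^*\rangle=\epsilon'\operatorname{Re}\zeta^k,\qquad\zeta=1-\theta+\theta e^{\mathrm i\omega},$$
where $\epsilon'=\epsilon/\beta$ for a primal sequence and $\epsilon'=\epsilon$ for a dual one.

We have $|\zeta|\ge|1-2\theta|=|1-\alpha|$. For every real $\vartheta$, the inequality $|\cos k\vartheta|\ge1/2$ holds for infinitely many $k$. This proves (25) with $c_0=\epsilon'/2$. For $\alpha=2$ the inner product equals $\epsilon'\cos k\omega$, which does not converge. ∎

**Corollary 5.1.** *Under Assumptions 1 and 2, the following are equivalent for each sequence in (5).*

(i) *Its condition, (C1) or (C2), holds.*

(ii) *For $\alpha=2$, it converges from every starting point.*

(iii) *For every constant $\alpha\in(0,2]$, it converges to a point of $Y^*$ or $\Lambda^*$, respectively, with error at most $Ce^{-c\alpha k}$. Here $C,c>0$ are independent of $\alpha$ and uniform over bounded sets of starting points.*

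*Proof.* Theorem 5.1 gives (i)$\Rightarrow$(iii), and (iii)$\Rightarrow$(ii) is immediate. Theorem 5.2 gives (ii)$\Rightarrow$(i). ∎

In particular, the validity of the conditions does not depend on the choice of $(y^*,\lambda^*)$ in the relative interior. When a condition fails, Theorems 5.1(a) and 5.2 show that the worst-case rate of each of its sequences, over a neighborhood of $(y^*,\lambda^*)$, is $1-\Theta(2-\alpha)$ as $\alpha\uparrow2$.

The pair $(A_2x_2^k,\lambda^k)$ used in [4] contains one sequence of each type. Its rate therefore stays away from one exactly when both conditions hold. In that case the admissible range even extends beyond two.

**Corollary 5.2.** *Let Assumptions 1 and 2, (C1) and (C2) hold. For every $\beta>0$ and every bounded set of starting points, there is $\bar\alpha>2$ such that all four sequences converge R-linearly to points of $Y^*$ or $\Lambda^*$ for every constant $\alpha\in(0,\bar\alpha]$.*

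*Proof.* Only $\theta=\alpha/2\in(1,2]$ remains to be considered. Here $Q=I$ on $W$, so every orbit of $N$ converges by Theorem 4.1. Choose $\rho$ with $\|z^1-z^*\|\le\rho$ for all these starting points and factors. Write $D(z)=\operatorname{dist}(z,Z^*)$. Lemmas 2.1 and 3.2 give $s$ such that $D(N^sz)\le D(z)/4$ on $z^*+2\rho\mathbb B$.

We have $D(T_\theta z)\le3D(z)$ and $\|T_\theta z-Nz\|\le2(\theta-1)D(z)$. Hence
$$\|T_\theta^sz-N^sz\|\le3^s(\theta-1)D(z).$$
If $3^s(\theta-1)\le1/4$, then on this ball
$$D(T_\theta^sz)\le D(z)/2,\qquad\|T_\theta^sz-z^*\|\le\|z-z^*\|+D(z)/4.$$
By induction, the points $T_\theta^{js}z^1$ remain in the ball, and $D(z^k)$ decays geometrically. Since $\|z^{k+1}-z^k\|\le4D(z^k)$, the assertion follows. ∎

## 6. Application to LASSO and related models

The conditions can often be verified without knowing a solution.

**Corollary 6.1.** *Under Assumptions 1 and 2, (C1) holds in each of the following cases.*

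(i) *$f_1$ is finite and differentiable, and $A_1$ has full row rank.*

(ii) *$f_2$ is strictly convex on its domain.*

*With the two blocks exchanged, each case implies (C2).*

*Proof.* In case (i), $\Lambda_1=\{\lambda^*\}$, so $V_1=\{0\}$. In case (ii), $Y_2=\{y^*\}$, so $H_2=\{0\}$. The other assertion is symmetric. ∎

Case (i) covers the splitting $x_1=x_2$ of any problem with a KKT point in which $f_1$ is a convex quadratic, Huber or squared hinge loss and $f_2$ is convex piecewise linear-quadratic. Such problems include convex quadratic programs, with $f_2$ the indicator function of the feasible polyhedron.

Consider in particular the LASSO problem
$$\min\ \tfrac12\|Ex_1-g\|^2+\nu\|x_2\|_1\quad\text{s.t.}\quad x_1-x_2=0,\tag{26}$$
with arbitrary $E$ and $g$, and $\nu>0$. It has a solution $x^*$ and a unique multiplier $\lambda^*=E^\top(Ex^*-g)$.

**Corollary 6.2.** *For (26), fix $\beta>0$ and a bounded set of starting points. There are $C,c>0$ such that, for every constant $\alpha\in(0,2]$, the sequence $x_2^k$ converges to a solution $x^\infty$ and*
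$$\|x_2^k-x^\infty\|+\|\bar\lambda^k-\lambda^*\|\le Ce^{-c\alpha k}\qquad(k\ge1).$$
*Bounds of this form hold for $x_1^k$ and $\lambda^k$, on every bounded set of starting points, if and only if the columns $E_j$ with $|\lambda_j^*|<\nu$ are linearly independent.*

*Proof.* The first assertion follows from Corollary 6.1(i) and Theorem 5.1(b). For the second, we have $V_1=\{0\}$ and $H_1=\ker E$, while $V_2$ is spanned by the coordinate vectors with $|\lambda_j^*|<\nu$. Since $H_1\cap V_2\subseteq W\subseteq H_1$, condition (C2) is equivalent to $\ker E\cap V_2=\{0\}$. Now apply Corollary 5.1. ∎

The experiments in [4] use $100\times1500$ matrices. For such a matrix, (C2) fails whenever more than $100$ of the inequalities $|\lambda_j^*|\le\nu$ are strict. The worst-case rate of the primal-dual distance plotted there then tends to one as $\alpha\to2$, whereas the rate of the sparse iterate $x_2^k$ stays bounded away from one.

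Both conditions can also fail. If $f_1,f_2$ are the indicator functions of two distinct lines through the origin of $\mathbb R^2$ and the constraint is $x_1=x_2$, then $W=\mathbb R^2$ and $H_1,H_2$ are these lines. Neither inclusion holds.

## 7. Conclusions

For convex piecewise linear-quadratic problems with a KKT point, we have determined which sequences of GADMM keep a linear rate as the relaxation factor reaches two. Under the relevant subspace inclusion, the quantity $\sum_j\alpha_j(2-\alpha_j)$ in the exponent can be replaced by $\sum_j\alpha_j$. Without it, the factor $2-\alpha$ is unavoidable.

The new estimates are R-linear. Their constants come from a compactness argument and depend on a bound for the starting point. Explicit constants, which would be needed to select the fastest relaxation factor, are not obtained here.
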